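# Optimal Conformal Coverage under Joint Training and Calibration Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) loses its coverage guarantee when an adversary edits the training and calibration data. The recent JointCP defense restores a guarantee, but it multiplies the significance level $\epsilon$ by at least four at its default setting. It also tolerates fewer than $n_{tr}/L$ poisoned training samples when each submodel needs $L$ of the $n_{tr}$ samples. We propose QuorumCP, whose miscoverage is at most $\nu(\epsilon+c_{cal}/(N+1))$ when $c_{cal}$ of $N$ calibration samples are poisoned. Here $\nu$ is an explicit packing number. We prove that QuorumCP is exactly minimax, in finite samples and at all budgets simultaneously, among defenses that meet a minimal requirement on set size. With enough overlapping submodels, $\nu=1$ for up to $(n_{tr}-L)/4$ poisoned training samples, and this threshold is sharp. We also determine the worst-case coverage of JointCP itself, up to a vanishing error.

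## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a trained model into a set-valued predictor. The model is fitted on training data, and its scores are calibrated on $N$ held-out samples. If the calibration and test samples are exchangeable, the resulting set misses the true label with probability at most $\epsilon$.

Data poisoning undermines this procedure (Li et al., 2024). JointCP (Anonymous, 2027) responds by training $m_1$ models on disjoint splits, calibrating each on $m_2$ disjoint splits, and voting twice with threshold $1/\alpha$. Write $\rho=1-1/\alpha$. The main result of that paper, its Theorem 3.2, states that under $c_{tr}<\rho m_1$ poisoned training samples and $c_{cal}$ poisoned calibration samples,

$$\Pr[y^{te}\notin \mathbb C'_*(x^{te})]\le \frac{\epsilon+c_{cal}/N}{\rho\,(\rho-c_{tr}/m_1)}. \tag{1}$$

At $\alpha=2$ this bound is at least $4\epsilon$. Moreover, if each model needs $L$ samples, then $m_1\le n_{tr}/L$, so few poisoned samples are tolerated.

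We determine how much of this loss is necessary. Our method, QuorumCP, discards a label only when some large group of models finds it atypical under the comparison most favorable to the label. When two groups share even one clean model, the errors of one can be charged to the other. Errors therefore accumulate only across groups with no model in common.

**(Theoretical guarantees).** *(i)* With the models of JointCP, QuorumCP has miscoverage at most

$$\left\lfloor\frac{m_1}{\lfloor\rho m_1\rfloor+1-c_{tr}}\right\rfloor\left(\epsilon+\frac{c_{cal}}{N+1}\right). \tag{2}$$

This is always less than $\rho$ times the bound in (1). *(ii)* With overlapping training sets, the leading factor can remain $1$ when a constant fraction of the training data is poisoned. *(iii)* The set size is certified in terms of the clean models alone.

Our contributions are as follows:

- We find the exact minimax coverage under joint poisoning, for every choice of training subsets (Theorems 3.1 and 3.2), and certify the size of the optimal sets (Theorem 3.4).
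- We find the largest training budget that can be absorbed with no loss of coverage (Corollary 3.3).
- We replace (1) by an asymptotically sharp bound for the unmodified JointCP (Theorem 4.1). It is much stronger at the default parameters. It also shows that (1) can fail when the calibration budget is allocated adaptively (Proposition 4.3).

## 2 Background and Problem Setup

### 2.1 Conformal Prediction (CP)

We identify a trained model with its conformal score $s(z)$, where $z=(x,y)$ and large scores are atypical. Any auxiliary randomness in the score is treated as part of $z$. For a calibration set $\mathbb D$ and $\epsilon\in(0,1)$, define

$$p(\mathbb D,s,t)=\frac{1+|\{z\in\mathbb D:s(z)\ge t\}|}{|\mathbb D|+1},\qquad \mathbb C_{s,\mathbb D}(x)=\{y:p(\mathbb D,s,s(x,y))>\epsilon\}. \tag{3}$$

The set $\mathbb C_{s,\mathbb D}$ is the output of vanilla CP. We assume that, given the clean training data, the clean calibration set $\mathbb D_{cal}=(z_1,\dots,z_N)$ and the test sample $z_{N+1}=(x^{te},y^{te})$ are exchangeable. We write $R=\lfloor\epsilon(N+1)\rfloor$.

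**Ensembles.** The training set is divided into $m$ splits by a fixed assignment. A *design* is a list of nonempty sets $S_1,\dots,S_M\subseteq[m]$. Model $s_i$ is produced from the splits in $S_i$ by an arbitrary deterministic learner, which may depend on $i$. Model $i$ is *inside* $W\subseteq[m]$ if $S_i\subseteq W$. JointCP uses the *disjoint design* $S_i=\{i\}$ with $m=m_1$.

### 2.2 Threat Model

**Adversary:**

- **Knowledge.** The adversary knows the defense and all clean data. Our guarantees hold even if it also knows the test sample.
- **Capability.** It makes at most $c_{tr}$ training edits and $c_{cal}$ calibration edits. An edit inserts, deletes or modifies one sample and, as in Anonymous (2027), touches one split. Primes denote quantities after the attack.
- **Objective.** It tries to remove the true label or to add false ones.

**Defender:** A defense is a possibly randomized map from $(s_1,\dots,s_M,\mathbb D,x)$ to a set of labels. Returning every label gives perfect coverage, so some requirement on size is needed. Fix a size tolerance $0\le k<m$, and call any set of $m-k$ splits a *quorum*. We consider designs with a model inside every quorum.

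**Definition 2.1.** A defense is *$k$-efficient* if its output is contained in $\mathbb C_{s,\mathbb D}(x)$ whenever all models inside some quorum have the same score $s$.

Thus, if the clean models agree perfectly, $k$ poisoned training samples must not make the output larger than that of vanilla CP. Nothing is required otherwise. For example, JointCP with $m_2=1$ is $k$-efficient for $k=m_1-\lfloor\rho m_1\rfloor-1$.

## 3 QuorumCP: An Optimal Defense against Training and Calibration Poisoning

### 3.1 Overview

In a vote, every model has its own threshold. Different coalitions of models can then reject different test points, and their error probabilities add up. QuorumCP instead calibrates each coalition as a whole, on the entire calibration set. It does not take $c_{tr}$ or $c_{cal}$ as input. Appendix C gives a polynomial-time version for the disjoint design.

### 3.2 QuorumCP

**(1) Train the models.** Fit $s_1,\dots,s_M$ according to the design.

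**(2) Form score envelopes.** For each $W\subseteq[m]$ with a model inside, let

$$\underline s_W(z)=\min_{i:S_i\subseteq W}s_i(z),\qquad \overline s_W(z)=\max_{i:S_i\subseteq W}s_i(z).$$

**(3) Construct the prediction set.** Score the candidate with the lower envelope and the calibration samples with the upper envelope:

$$\mathbb C_Q(x)=\{y:\ p(\mathbb D_{cal},\overline s_V,\underline s_V(x,y))>\epsilon\ \text{ for every quorum }V\}. \tag{4}$$

If all models inside a quorum $V$ equal $s$, then $\underline s_V=\overline s_V=s$. Hence QuorumCP is $k$-efficient.

### 3.3 Coverage and Size Guarantees

#### 3.3.1 Distribution-free Coverage

*Appendix B contains the proofs.* Throughout this subsection, $k+c_{tr}<m$.

Let $\nu$ be the maximum length of a list of $(m-k-c_{tr})$-element subsets of $[m]$ such that no model is inside two entries. Repetitions are allowed, so $\nu=\infty$ exactly when some such subset has no model inside.

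**Theorem 3.1** (Coverage of QuorumCP under training and calibration poisoning). *For every design, all budgets with $\nu<\infty$, and every attack within those budgets,*

$$\Pr[y^{te}\in\mathbb C'_Q(x^{te})]\ \ge\ 1-\nu\,\frac{R+c_{cal}}{N+1}\ \ge\ 1-\nu\left(\epsilon+\frac{c_{cal}}{N+1}\right). \tag{5}$$

**Remark:** For the disjoint design, $\nu=\lfloor m/(m-k-c_{tr})\rfloor$. Taking $k=m_1-\lfloor\rho m_1\rfloor-1$ gives (2). Whenever $2(k+c_{tr})<m$, training poisoning disappears from the bound.

The next theorem shows that the first bound in (5) cannot be improved at any budget, even by a defense that knows the budget.

**Theorem 3.2** (Exact optimality). *Let $R\ge1$. For every design and all budgets, there are learners, an exchangeable data distribution and an attack under which every $k$-efficient defense has coverage at most*

$$\max\left\{0,\ 1-\nu\,\frac{R+c_{cal}}{N+1}\right\}.$$

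*This attack reads only the calibration data. For i.i.d. data and $\nu<\infty$, an attack that also reads $x^{te}$ achieves the same bound up to an additive $\nu/(2\sqrt{N+2})$.*

We can now optimize the design. Call a defense *lossless* if it guarantees coverage $1-(R+c_{cal})/(N+1)$. This is the guarantee of vanilla CP with a trusted model.

**Corollary 3.3** (Largest lossless training budget). *Suppose each split holds one of the $n_{tr}$ training samples, each model uses $L$ samples, $R\ge1$ and $R+c_{cal}\le N$. Put $t=2(k+c_{tr})$. Some design admits a lossless $k$-efficient defense if and only if*

$$t\le n_{tr}-L.$$

*In that case the least number of models needed lies between $\Lambda$ and $1+\Lambda\ln\binom{n_{tr}}{t}$, where $\Lambda=\binom{n_{tr}}{t}\big/\binom{n_{tr}-L}{t}$.*

**Remark:** Taking $k=c_{tr}$ protects coverage and size against the same budget, which may be as large as $(n_{tr}-L)/4$. For instance, let each model use half of the data. Then (1) is void after one poisoned training sample, whereas QuorumCP is lossless when an eighth of the training set is poisoned. This requires exponentially many models, and the corollary shows that every design does. Between these extremes, one may use $jm_1$ splits and train a model on every $j$ of them. Each model then sees as much data as in JointCP, and $\nu=1$ whenever $2(k+c_{tr})\le j(m_1-1)$.

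#### 3.3.2 Data-specific Set Size

Let $Q_j(s)$ be the $j$-th largest value of $s$ on the clean calibration set. Vanilla CP uses the threshold $Q_R(s)$.

**Theorem 3.4** (Certified prediction set size). *Let $c_{tr}\le k$ and $c_{cal}<R$, and let $H$ be any set of at least $m-k+c_{tr}$ splits. For every attack and every $x$,*

$$\mathbb C'_Q(x)\subseteq\{y:\underline s_H(x,y)\le Q_{R-c_{cal}}(\overline s_H)\}.$$

*In particular, if the clean models inside $H$ are uniformly within $\delta$ of a score $s^*$, then*

$$\mathbb C'_Q(x)\subseteq\{y:s^*(x,y)\le Q_{R-c_{cal}}(s^*)+2\delta\}. \tag{6}$$

**Remark:** Only clean quantities appear on the right. The learners may react arbitrarily badly to a poisoned sample. The output is still at most slightly larger than that of vanilla CP, provided that models trained on clean subsets are similar and $c_{cal}\ll R$.

## 4 Comparison with JointCP (Anonymous, 2027)

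### 4.1 Worst-case Coverage of JointCP

JointCP divides $\mathbb D_{cal}$ into $m_2$ splits of size $n=N/m_2$ and runs vanilla CP for every pair of a model and a split. Put

$$a=\lfloor\rho m_1\rfloor+1,\qquad b=\lfloor\rho m_2\rfloor+1,\qquad r=\lfloor\epsilon(n+1)\rfloor,\qquad h=a-c_{tr}.$$

A model rejects a label when at least $b$ of its $m_2$ sets omit it. The final set $\mathbb C_*$ omits the label when at least $a$ models reject it. We assume $h\ge1$, which follows from $c_{tr}<\rho m_1$. We also assume $r\ge1$, since otherwise JointCP returns every label on clean data.

For $A\subseteq[N]$ with $X_j$ elements in split $j$, let $\kappa(A)$ be the sum of the $b$ smallest numbers among $(X_j-r+1)_+$, $j\in[m_2]$. Let $A_t$ contain each index independently with probability $t$, and define

$$q(t)=\Pr[\kappa(A_t)\le c_{cal}],\qquad \psi=\int_0^1q(t)\,dt.$$

These quantities do not depend on the data. Let $\mathcal E$ be the supremum of the miscoverage of JointCP over learners, distributions and attacks.

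**Theorem 4.1** (Sharp coverage of JointCP). *Let $\Gamma(u)=\min\{1,m_1u/h\}$. Then*

$$\sup_{0<u\le1}\Gamma(u)\,q(u)\ \le\ \mathcal E\ \le\ \Gamma(\psi). \tag{7}$$

*For $N\ge16$, the two sides differ by at most $C\frac{m_1}{h}\frac{\ln\ln N}{\ln N}$, where $C$ is an absolute constant.*

*Suppose the supremum is restricted to i.i.d. data, equally sized training splits and a common learner. Then the same statements hold with $\Gamma$ the least concave majorant on $[0,1]$ of $G(u)=\Pr[\mathrm{Bin}(m_1,u)\ge h]$.*

**Corollary 4.2** (Closed form). *Let $\theta=\epsilon+c_{cal}/(bn)$, so that $\theta\le\epsilon+c_{cal}/(\rho N)$. The unrestricted supremum satisfies*

$$\mathcal E\le\frac{m_1}{h}\left(\sqrt\theta+\sqrt{\frac{\ln(e/\rho)}{n}}\right)^2.$$

*For fixed $\alpha$ and $n\to\infty$, we have $\mathcal E=\min\{1,m_1\theta/h\}+O\big(\frac{m_1}{h}\sqrt{\ln n/n}\big)$.*

**Remark:** For large splits, the factor $1/\rho$ from the inner vote is needed on the poisoning term but not on $\epsilon$. The factor $m_1/h$ from the outer vote is needed on both.

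**Proposition 4.3** (Adaptive allocation can violate (1)). *Let $\alpha=2$, $n=400$, $\epsilon=1/400$, $c_{tr}=0$ and $c_{cal}=48m_2$. The right side of (1) equals $0.49$, but $\liminf\mathcal E\ge1/2$ as $m_1,m_2\to\infty$.*

**Remark:** The proof of (1), through Theorem A.3 of Anonymous (2027), treats the number of edits in each calibration split as a constant. It is valid for allocations fixed in advance. An adversary who sees the data can instead choose the cheapest splits, and $\kappa$ accounts for this.

### 4.2 Certified Coverage at the Default Parameters

Table 1 evaluates the bounds at the default parameters of JointCP. The second row is derived in Appendix B.8.

**Table 1:** Certified coverage, rounded down ($m_1=m_2=100$, $N=2500$, $\epsilon=0.05$, $\alpha=2$, $c_{tr}=c_{cal}=c$, disjoint design).

| Certificate | $c=0$ | $c=10$ | $c=20$ | $c=30$ | $c=40$ |
|---|---|---|---|---|---|
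| JointCP, bound (1) | 0.800 | 0.730 | 0.613 | 0.380 | 0 |
| JointCP, Theorem 4.1 | 0.946 | 0.911 | 0.846 | 0.697 | 0.178 |
| QuorumCP, $k=49$ | 0.950 | 0.892 | 0.826 | 0.752 | 0.406 |
| QuorumCP, $k=24$ | 0.950 | 0.946 | 0.942 | 0.876 | 0.868 |

The value $k=49$ corresponds to $\alpha=2$, while $k=24$ certifies size for a smaller budget. The second row sometimes exceeds the third. This is consistent with Theorem 3.2: with 25 samples per split, the inner vote of JointCP runs at an effective level below $0.028$, so JointCP is not efficient at level $0.05$.

When models disagree, QuorumCP can keep labels that a vote would drop. This is necessary. A defense that drops every label rejected by $a$ of the sets $\mathbb C_{s_i,\mathbb D}$ is contained in JointCP with $m_2=1$. By Corollary 4.2, it asymptotically pays the factor $m_1/h$ in place of $\lfloor m_1/h\rfloor$.

## 5 Related Work

**Aggregation in CP.** The factor $m_1/h$ goes back to Rüger (1978) and underlies majority votes of prediction sets (Cherubin, 2019; Gasparin & Ramdas, 2024). For $c_{cal}=0$, the number $\psi$ is the miscoverage of the quantile-of-quantiles rule of Humbert et al. (2023). Theorem 4.1 combines these ideas with an adaptive adversary and proves that the result is sharp.

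**Robust CP.** Calibrating with worst-case score bounds is an established technique (Gendler et al., 2022; Zargarbashi et al., 2024). The latter work also treats calibration poisoning, and we claim no novelty for the rank shift by $c_{cal}$. RPS (Scholten & Günnemann, 2025) gives pointwise stability certificates under joint poisoning. Zhang et al. (2026) bound interval length under Huber contamination for stable learners.

Closest to our rule is the work of Dubey et al. (2026), who calibrate each plausible group of honest scorers separately. They obtain nominal coverage up to a declared number of faulty scorers, with clean calibration samples. Their rules average scores, and their size bound grows with the range of the faulty reports. Their optimality result concerns containment of an oracle set. Ours concerns coverage at every budget, with both data sets poisoned and with arbitrary overlap between models.

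**Training on subsets.** Partition aggregation is due to Levine & Feizi (2021), and Wang et al. (2022) use overlapping subsets. We borrow the idea of intersecting quorums from distributed computing (Malkhi & Reiter, 1998). In differential privacy, Linder et al. (2025) and Steinke & Steinke (2026) trade the number of black-box evaluations against subset size. The latter use covering designs, and the counting step in Corollary 3.3 is the standard one for such designs.

## 6 Conclusion

Under joint training and calibration poisoning, the minimax miscoverage of a $k$-efficient defense is exactly $\min\{1,\nu(R+c_{cal})/(N+1)\}$ for $R\ge1$. QuorumCP attains this value at all budgets with certified set size, and it can be lossless when a constant fraction of the training data is poisoned. For JointCP itself, Theorem 4.1 gives an asymptotically sharp certificate.

## A Prerequisites

The first lemma handles calibration poisoning and the second handles training poisoning.

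**Lemma 1** (Calibration edits). *Let $\mathbb D'$ arise from $\mathbb D$ by at most $c$ edits. For any $s$ and $t$, put $U=|\{z\in\mathbb D:s(z)\ge t\}|$ and $r_{\mathbb D}=\lfloor\epsilon(|\mathbb D|+1)\rfloor$. If $p(\mathbb D',s,t)\le\epsilon$, then $U\le r_{\mathbb D}+c-1$. Otherwise $U\ge r_{\mathbb D}-c$.*

*Proof.* For any data set, $p\le\epsilon$ holds exactly when its value of $U-r_{\mathbb D}$ is at most $-1$. An insertion raises each of the two terms by 0 or 1, and a deletion lowers each by 0 or 1. A modification changes only $U$, by at most 1. So each edit changes the difference by at most 1. □

**Lemma 2** (Covering lemma). *Fix scores $s_1,\dots,s_M$, points $z_1,\dots,z_{N+1}$ and an integer $T\ge0$. Let $\mathcal W$ be a nonempty family of subsets of $[m]$, each with a model inside. Suppose that every subfamily in which no two members share a model has at most $\nu$ members. Call an index $l$ exposed if, for some $W\in\mathcal W$,*

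$$|\{l'\in[N+1]:\overline s_W(z_{l'})\ge\underline s_W(z_l)\}|\le T. \tag{8}$$

*Then at most $\nu T$ indices are exposed.*

*Proof.* We may assume $T\le N$. Let $t_W$ be the $(T+1)$-th largest of $\overline s_W(z_1),\dots,\overline s_W(z_{N+1})$, and let $F_W=\{l:\overline s_W(z_l)>t_W\}$. Then $|F_W|\le T$, and (8) implies $\underline s_W(z_l)>t_W$.

We select greedily, as in the Vitali covering lemma. Go through $\mathcal W$ in nondecreasing order of $t_W$, and select a set if it shares no model with any set selected earlier. At most $\nu$ sets are selected. Every $W\in\mathcal W$ shares a model $i$ with a selected set $W^*$, possibly $W$ itself, such that $t_{W^*}\le t_W$. If (8) holds for $l$ and $W$, then

$$\overline s_{W^*}(z_l)\ge s_i(z_l)\ge\underline s_W(z_l)>t_W\ge t_{W^*}.$$

Thus every exposed index lies in $F_{W^*}$ for some selected $W^*$. □

**Lemma 3** (Friedgut & Kalai, 1996, Theorem 2.1). *There is an absolute constant $C_0$ with the following property. Let $\mathcal B$ be an increasing family of subsets of $[N]$ that is invariant under a transitive permutation group, and let $0<\eta<1/2$. If $\Pr[A_t\in\mathcal B]>\eta$, then $\Pr[A_{t'}\in\mathcal B]>1-\eta$ whenever $t+C_0\ln(1/(2\eta))/\ln N\le t'\le1$.*

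**Cyclic scores.** Both lower bounds use the following construction. All samples have the same true label and a real feature $v$, and clean features lie in $[0,1)$. We write the score of the true label as a function of $v$. Given $\mu\in(0,1]$, regard $[0,\mu)$ as a circle. For a *phase* $\phi\in[0,\mu)$, let

$$s^\phi(v)=\begin{cases}1-((v-\phi)\bmod\mu),&0\le v<\mu,\\0,&\text{otherwise.}\end{cases}$$

This score lies in $[0,1]$, so it can be realized as one minus the probability that a binary classifier assigns to the label. For $v\in[0,\mu)$, the features with score at least $s^\phi(v)$ form the arc $[\phi,v]$.

The adversary *erases* a calibration sample by changing its feature to 1. A *trigger* for $\phi$ is a training sample with feature $2+\phi$. Every learner below returns $s^\phi$ when its data contain this trigger.

## B Proofs

### B.1 Proof of Theorem 3.1

Let $\mathcal W$ consist of all sets of $m-k-c_{tr}$ splits, and let $T=R+c_{cal}$. Define exposure as in Lemma 2, using the clean models and clean samples.

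Suppose $y^{te}\notin\mathbb C'_Q(x^{te})$. Then $p(\mathbb D'_{cal},\overline s'_V,\underline s'_V(z_{N+1}))\le\epsilon$ for some quorum $V$. Choose $W\in\mathcal W$ that is contained in $V$ and consists of untouched splits. The models inside $W$ are unchanged and are also inside $V$, so

$$\underline s'_V\le\underline s_W\le\overline s_W\le\overline s'_V.$$

Hence $p(\mathbb D'_{cal},\overline s_W,\underline s_W(z_{N+1}))\le\epsilon$. By Lemma 1, at most $T-1$ clean calibration samples $z$ satisfy $\overline s_W(z)\ge\underline s_W(z_{N+1})$. Counting the test sample as well, we see that index $N+1$ is exposed.

Exposure does not depend on the attack, and permuting the samples permutes the exposed indices. Given the clean training data, all $N+1$ indices are therefore equally likely to be exposed. By Lemma 2, this probability is at most $\nu T/(N+1)$. □

### B.2 Proof of Theorem 3.2

Put $T=R+c_{cal}$. Let $W_0,\dots,W_{\nu-1}$ be a list attaining $\nu$. If $\nu=\infty$, take a list of length $N+1$ and replace $\nu$ by $N+1$, which leaves the claimed bound equal to 0.

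Use cyclic scores with $\mu=1$ and phases $\phi_0,\dots,\phi_{\nu-1}$ specified below. On clean data, learner $i$ returns $s^{\phi_g}$ if $S_i\subseteq W_g$. There is at most one such $g$. If there is none, it returns $s^0$.

Let $v$ be the test feature. We claim that the adversary can remove the true label whenever

$$\text{for some }g,\text{ the arc }[\phi_g,v]\text{ contains at most }T-1\text{ calibration features.} \tag{9}$$

It inserts a trigger for $\phi_g$ into each of $c_{tr}$ splits outside $W_g$. Together with $W_g$, these splits form a quorum. Every model inside this quorum is inside $W_g$ or sees a trigger, so it equals $s^{\phi_g}$. The adversary then erases at most $c_{cal}$ samples so that at most $R-1$ remain on the arc. The p-value of the true label under $s^{\phi_g}$ is now at most $R/(N+1)\le\epsilon$. Every $k$-efficient defense must omit this label, which proves the claim.

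*Exchangeable data.* Let the $N+1$ features be a uniformly random ordering of $\{j/(N+1):0\le j\le N\}$. The calibration data then determine $v=j/(N+1)$. Set $\phi_g=gT/(N+1)\bmod1$. If $j<\nu T$, take $g=\lfloor j/T\rfloor$. The arc contains $j-gT\le T-1$ calibration features. So (9) has probability at least $\min\{1,\nu T/(N+1)\}$.

*I.i.d. data.* Let the features be uniform on $[0,1)$, set $\phi_g=g/\nu$, and take $g=\lfloor\nu v\rfloor$. If $T>N$, then (9) always holds. Otherwise, let $B$ be the $T$-th smallest forward distance from $\phi_g$ to a calibration feature. Then $B\sim\mathrm{Beta}(T,N+1-T)$ independently of $v$, and (9) holds if $v-\phi_g<B$. This has probability

$$\mathbb E\min\{1,\nu B\}\ge\min\{1,\nu\,\mathbb EB\}-\nu\sqrt{\operatorname{Var}B}.$$

Finally, $\mathbb EB=T/(N+1)$ and $\operatorname{Var}B\le1/(4(N+2))$. □

### B.3 Proof of Corollary 3.3

By Theorems 3.1 and 3.2, a design admits a lossless $k$-efficient defense exactly when $\nu=1$. This means that any two sets of $m-k-c_{tr}$ splits share a model. Taking complements, it means that $t<m$ and that every set of $t$ splits is disjoint from some $S_i$. This forces $t\le n_{tr}-L$.

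Assume this inequality. Each $S_i$ is disjoint from a fraction $1/\Lambda$ of all $t$-sets, so $M\ge\Lambda$. Conversely, draw $M=1+\lfloor\Lambda\ln\binom{n_{tr}}t\rfloor$ independent uniform $L$-sets. The expected number of $t$-sets that meet all of them is at most $\binom{n_{tr}}te^{-M/\Lambda}<1$. So some draw gives $\nu=1$. □

### B.4 Proof of Theorem 3.4

The set $H$ contains a quorum $V$ of untouched splits. If $y\in\mathbb C'_Q(x)$, then

$$\epsilon<p(\mathbb D'_{cal},\overline s_V,\underline s_V(x,y))\le p(\mathbb D'_{cal},\overline s_H,\underline s_H(x,y)).$$

By Lemma 1, at least $R-c_{cal}$ clean calibration samples $z$ satisfy $\overline s_H(z)\ge\underline s_H(x,y)$. This is the first claim. For (6), use $\underline s_H\ge s^*-\delta$ and $\overline s_H\le s^*+\delta$. □

### B.5 Proof of Theorem 4.1

*Upper bound.* For each clean model, let $A^i=\{l\le N:s_i(z_l)\ge s_i(z_{N+1})\}$, and let $E_i$ be the event $\kappa(A^i)\le c_{cal}$.

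Suppose that an untouched model $i$ rejects $y^{te}$ after the attack. Then $b$ of its sets omit $y^{te}$. By Lemma 1, each of the corresponding splits $j$ received at least $(X_j-r+1)_+$ edits, where $X_j$ counts the elements of $A^i$ in that split. Hence $E_i$ holds. Miscoverage therefore requires at least $h$ of the events $E_1,\dots,E_{m_1}$.

Rank the $N+1$ samples by $s_i$, breaking ties at random. By exchangeability, the ranking is uniform. The indices ranked above the test sample thus have the law of $A_t$ with $t$ uniform on $[0,1]$. They form a subset of $A^i$, and $\kappa$ is monotone, so $\Pr[E_i]\le\psi$. Markov's inequality gives $\mathcal E\le\min\{1,m_1\psi/h\}$.

In the restricted setting, condition on the calibration and test samples. The events $E_i$ are then independent with a common probability $\Pi$, and $\mathbb E\Pi\le\psi$. The majorant $\Gamma$ is concave and nondecreasing, so the miscoverage is at most $\mathbb EG(\Pi)\le\Gamma(\psi)$.

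*Lower bound.* Fix $0<u\le\mu\le1$. Take i.i.d. uniform features, and let clean model $i$ be the cyclic score with phase $\phi_i$. For a test feature $v<\mu$, let $J$ be the half-open arc $(v-u,v]$ on the circle. Suppose that:

1. at least $h$ of the phases lie in $J$;
2. the set $A$ of calibration indices with features in $J$ has $\kappa(A)\le c_{cal}$.

By the second condition, the adversary can erase samples so that $b$ splits each keep at most $r-1$ features in $J$. Every model with phase in $J$ then rejects the true label. The adversary fixes $h$ such models and inserts a trigger for a phase in $J$ into $c_{tr}$ other splits. Now $a$ models reject. Given $v$, the second condition has probability $q(u)$ and is independent of the phases.

In the unrestricted setting, take $\mu=\min\{1,m_1u/h\}$ and $\phi_i=(i-1)\mu/m_1$. Since $u\ge h\mu/m_1$, the first condition always holds. The miscoverage is at least $\mu q(u)=\Gamma(u)q(u)$. The attack need not be shown the test sample: appending the sum of all $N+1$ features to each sample preserves exchangeability and lets the calibration data reveal $v$.

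In the restricted setting, let the learner use as its phase $\mu$ times the fractional part of the sum of its features. The phases are i.i.d. uniform, so the miscoverage is at least $\mu G(u/\mu)q(u)$. Now $G(0)=0$, and $G'$ is a unimodal Beta density, so $G$ is convex and then concave. Its least concave majorant is therefore linear on an interval $[0,u^*]$ and equals $G$ on $[u^*,1]$. Choosing $\mu=u/\max\{u,u^*\}$ gives $\mu G(u/\mu)=\Gamma(u)$.

*The gap.* The family $\{A:\kappa(A)>c_{cal}\}$ is increasing. It is invariant under permutations of the splits and permutations within splits, which together act transitively on $[N]$. Let $\eta=1/\ln N$ and $\Delta=C_0\ln(1/(2\eta))/\ln N$.

The function $q$ is continuous and nonincreasing with $q(0)=1$. Let $u$ be the largest point of $[0,1]$ with $q(u)\ge1-\eta$. Lemma 3 gives $q(t)<\eta$ for $t>u+\Delta$, so $\psi\le u+\Delta+\eta$. In both settings $\Gamma$ is concave and nondecreasing with $0\le\Gamma(t)\le m_1t/h$, so it is $(m_1/h)$-Lipschitz. Hence

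$$\Gamma(u)q(u)\ge\Gamma(u)-\eta\ge\Gamma(\psi)-\frac{m_1}{h}(\Delta+\eta)-\eta.$$

This is the claimed bound. □

### B.6 Proof of Corollary 4.2

Put $w=r-1+c_{cal}/b$ and $K=\ln(e/\rho)$. Then $\theta-2/n\le w/n\le\theta$. Let $X_j\sim\mathrm{Bin}(n,t)$ be the split counts of $A_t$.

If $\kappa(A_t)\le c_{cal}$, then some $b$ of the counts have average at most $w$. For $\lambda>0$, convexity then gives $\sum_je^{-\lambda X_j}\ge be^{-\lambda w}$. By Markov's inequality and $m_2/b\le1/\rho$,

$$q(t)\le\min\{1,\ \rho^{-1}\exp(\lambda w-nt(1-e^{-\lambda}))\}.$$

Integrating the right side over $t\ge0$ gives

$$n\psi\le\frac{\lambda w+K}{1-e^{-\lambda}}\le(\lambda w+K)(1+1/\lambda).$$

The infimum over $\lambda$ is $(\sqrt w+\sqrt K)^2$. With (7), this proves the first claim and the upper half of the second.

For the lower half, let $u=\min\{1,w/n\}-\sqrt{\ln n/n}$. We may assume $u>0$, since otherwise the error term dominates. If $b$ counts of $A_u$ are at most $w$, then $\kappa(A_u)\le c_{cal}$. Otherwise at least $m_2-b+1\ge m_2/\alpha$ counts exceed $w$. By the inequalities of Markov and Hoeffding, this has probability at most $\alpha/n^2$. So (7) gives $\mathcal E\ge\Gamma(u)-\alpha/n^2$, and the claim follows because $\Gamma$ is $(m_1/h)$-Lipschitz. □

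### B.7 Proof of Proposition 4.3

The right side of (1) is $4(0.0025+0.12)=0.49$. Here $r=1$, so $\kappa(A_{1/4})$ is the sum of the $\lfloor m_2/2\rfloor+1$ smallest of $m_2$ independent copies of $X\sim\mathrm{Bin}(400,1/4)$. A binomial with integer mean has that mean as its median (Kaas & Buhrman, 1980). By the law of large numbers,

$$\kappa(A_{1/4})/m_2\longrightarrow\tfrac12\big(100-\mathbb E|X-100|\big)\quad\text{in probability}.$$

For $Y=X-100$, we have $\mathbb EY^2=75$ and $\mathbb EY^4=3\cdot75^2-75/8$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge5$. The limit above is thus at most $47.5<48$, and $q(1/4)\to1$. Since $\Gamma(1/4)\to1/2$ as $m_1\to\infty$, the claim follows from (7). □

### B.8 Derivation of Table 1

Here $n=25$, $r=1$ and $a=b=51$. Write $A_t=\{l:U_l\le t\}$ with independent uniform $U_l$. The event $\kappa(A_t)\le c$ requires at least $51-c$ splits with count zero. So $\psi$ is at most the mean of the $(51-c)$-th largest of the 100 split minima of the $U_l$.

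Each minimum $Y$ is at most $-\ln(1-Y)$, which is exponential with rate 25. The $j$-th largest of 100 independent such exponentials has mean $\frac1{25}\sum_{i=j}^{100}1/i$. Therefore

$$\mathcal E\le\frac{4}{51-c}\sum_{i=51-c}^{100}\frac1i,$$

which gives the second row. The last two rows are (5) with $R=125$.

## C Complexity Analysis

A direct evaluation of (4) enumerates $\binom mk$ quorums. Checking only some of them, even chosen from the data, enlarges the output and so preserves Theorem 3.1.

For the disjoint design, $m$ quorums suffice. Given a candidate $z=(x,y)$, measure the distance between two received models by their largest score difference on $\mathbb D'_{cal}\cup\{z\}$. Let $V_i$ consist of the $m-k$ models nearest to model $i$, and check only $V_1,\dots,V_m$. Once the scores are available, this takes $O(m^2(N+c_{cal}))$ operations per candidate.

Suppose that $m-k$ of the received models are uniformly within $\delta$ of $s^*$, and let $i$ be one of them. On $\mathbb D'_{cal}\cup\{z\}$, every member of $V_i$ is within $2\delta$ of model $i$, hence within $3\delta$ of $s^*$. Every retained candidate therefore satisfies $p(\mathbb D'_{cal},s^*,s^*(z)-6\delta)>\epsilon$.

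Taking $\delta=0$ shows that this version is $k$-efficient, so it is also exactly minimax. By Lemma 1, it satisfies (6) with $6\delta$ in place of $2\delta$.

## D Limitation

First, our coverage guarantees are marginal, and we report no experiments. The sets of QuorumCP can be large when the clean models disagree strongly.

Second, optimality is relative to Definition 2.1 and to designs fixed in advance. Theorem 3.2 lets the learners differ between models, and our i.i.d. lower bounds let the adversary see the test input. Better coverage may be possible under stronger assumptions.

Finally, the polynomial-time version covers only the disjoint design. With large submodels, tolerating a constant fraction of poisoned training data is a statistical result, and Corollary 3.3 shows that it requires exponentially many models.
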